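# Optimal Convex Bounds for the Optimistic Dual under Block-wise Uncertainty with Application to Data Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the optimistic counterpart of the conjugate dual can be computed when robust strong duality fails. The programs considered are averages of uncertain convex blocks composed with linear maps, plus a linear term. The blocks are finite dimensional, come from a fixed finite family, and have independent uncertain parameters. They satisfy an interior point condition, a closedness condition and a rational approximation condition; no concavity in the parameters is assumed. We place a semidefinite bound between the dual best and primal worst values, and prove that any gap it leaves on a single instance is an NP-hardness gap for the family. The same holds for the robust counterpart itself if some block has a dual domain that is not dense in its affine hull, as a linear inequality does. If every block satisfies the convexity condition of Li, Jeyakumar and Lee, then primal worst equals dual best; otherwise the dual best value is NP-hard to approximate. Matching polynomial-time algorithms are given under explicit computability assumptions. As an application, we find the exact approximation threshold for the worst training loss of unregularized support vector machines with uncertain labels and power hinge losses.

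**Key words.** Robust conjugate duality, optimistic counterpart, semidefinite relaxation, hardness of approximation, support vector machines.

**AMS subject classification.** 90C22, 90C46, 90C60, 68Q17

## 1 Introduction

Duality under data uncertainty compares two quantities: the cost of a decision taken before the data are known, and the largest cost that remains when the decision is taken afterwards. When they agree, a convex program computes both. When they differ, the second is the value of a nonconvex problem. This paper asks how much of that value can still be computed efficiently.

Consider the uncertain convex program

$$(UP)\qquad \inf_{x\in\mathbb R^d}\ \langle c,x\rangle+\frac1N\sum_{i=1}^N f_{i,u_i}(A_ix),\qquad u_i\in\mathcal U_i .$$

Each **block** $(f_{i,u})_{u\in\mathcal U_i}$ is a collection of extended real-valued convex functions, and is taken from a fixed finite family $\mathcal B$. A block may be a loss function or a group of constraints sharing their uncertain data. An **instance** consists of a list of blocks and rational data $c,A_1,\dots,A_N$.

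The **robust counterpart** of $(UP)$ has the primal worst value

$$P=\inf_x\ \langle c,x\rangle+\frac1N\sum_i\sup_{u\in\mathcal U_i}f_{i,u}(A_ix).$$

The **optimistic counterpart** of its conjugate dual has the dual best value

$$D=\sup_{u_i\in\mathcal U_i}\ \sup_{y\in\mathcal A}\ -\frac1N\sum_i f_{i,u_i}^*(y_i),\qquad \mathcal A=\Big\{y:\ c+\frac1N\sum_iA_i^Ty_i=0\Big\}.$$

Beck and Ben-Tal [3] introduced the principle that primal worst equals dual best. Li, Jeyakumar and Lee [16] characterized it in the conjugate framework. For a single block, their theorem says that equality with dual attainment holds for all linear perturbations exactly when

$$\bigcup_{u\in\mathcal U}\operatorname{epi}f_u^*\ \text{ is closed and convex.}\tag{1.1}$$

They also obtained a tractable dual under constraint-wise scenario uncertainty and treated support vector machines. For later conditions ensuring equality, see [6, 9, 23].

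To describe what happens without equality, fix $\alpha\le\beta$ and consider the problem

$$\mathrm{Gap}_{\mathcal B}(\alpha,\beta):\quad\text{given an instance with } D>\beta \text{ or } D<\alpha,\text{ decide which holds.}$$

We assume throughout that the blocks are regular in the sense of (A1)–(A3) in Section 2. We define a convex relaxation with one semidefinite constraint whose value $S$ satisfies $D\le S\le P$. Our main result is the implication

$$\text{some instance has } D<\alpha\le\beta<S\quad\Longrightarrow\quad \mathrm{Gap}_{\mathcal B}(\alpha,\beta)\text{ is NP-hard.}\tag{1.2}$$

Thus, unless $\mathsf P=\mathsf{NP}$, the test $S>\beta$ solves every such problem that any polynomial-time algorithm solves.

We then show that $S$ may be replaced by $P$ in (1.2) if some block has a dual domain that is not dense in its affine hull. For these families the robust counterpart is an optimal bound in the worst case, even where it is not exact. For every regular block with a closed set in (1.1), failure of convexity makes $D$ NP-hard to approximate. These results concern independent blocks, and do not cover a budget of uncertainty shared among all blocks.

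Hardness is known for particular max-min and two-stage linear models [2, 7, 19], and for linear programming extended by a semialgebraic constraint that is not essentially convex [5]. Bounds on the duality gap of separable problems appear in [1, 22]. These works do not identify the best efficient bound for a general family of blocks.

The form of (1.2) is modelled on Raghavendra's theorem for constraint satisfaction over finite domains [20]. That theorem rests on the Unique Games Conjecture, whose proof was announced in [18] and which we do not use. Our reduction builds on Guruswami, Raghavendra, Saket and Wu [13] and Briët, Regev and Saket [8]. They encode smooth Label Cover in a subspace to obtain tight results for particular norms; see also [4]. The use of the central limit theorem for such linear tests appears in [15]. What is new here is an optimality theorem for arbitrary regular blocks, without homogeneity, symmetry or finiteness, and its consequences for robust duality.

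Section 2 collects the preliminaries. Section 3 proves (1.2) and its version for the robust counterpart. Section 4 derives the tractability dichotomies, and Section 5 treats data classification. The appendix gives the algorithm based on $S$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[s]=\{1,\dots,s\}$, and $g$ for a standard Gaussian vector of the appropriate dimension. Gaussian vectors may be degenerate, and $\sup\emptyset=-\infty$.

A block is a nonempty collection $(f_u)_{u\in\mathcal U}$ of proper lower semicontinuous convex functions on some $\mathbb R^n$. Put

$$p=\sup_{u\in\mathcal U}f_u,\qquad q=\inf_{u\in\mathcal U}f_u^*.$$

We call $\operatorname{dom}q$ the **dual domain**. The block is **regular** if:

- **(A1)** $p$ is finite near the origin;
- **(A2)** $q$ is lower semicontinuous;
- **(A3)** each $y\in\operatorname{dom}q$ is a limit of rational points $y^k$ with $q(y^k)\to q(y)$.

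If the set in (1.1) is closed, it equals $\operatorname{epi}q$. Then (A2) holds, and (1.1) says that $q$ is convex. Closedness holds when $\mathcal U$ is a compact metric space and $u\mapsto f_u(x)$ is upper semicontinuous, because $(u,y)\mapsto f_u^*(y)$ is then lower semicontinuous. Condition (A3) serves only to produce rational instances.

For example, consider the linear program $\min\{\langle a,x\rangle: Bx\le b\}$, where $u=(a,B,b)$ ranges over a rational polytope on which $b>0$. Here

$$q(y)=\min\{\langle b,\lambda\rangle:\ u\in\mathcal U,\ \lambda\ge0,\ a+B^T\lambda=y\}.$$

Positivity of $b$ gives (A1) and bounds $\lambda$ on sublevel sets, which gives (A2). Rational approximation of $(u,\lambda)$ gives (A3).

From now on, $\mathcal B$ is a finite family of regular blocks. We have $q^*=p$, and $p$ is bounded above near the origin. Hence there are $r>0$ and $C\ge0$ such that, for every block,

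$$q(y)\ge p^*(y)\ge r\|y\|-C,\tag{2.1}$$

$$\operatorname{epi}p^*=\overline{\operatorname{co}}\,\operatorname{epi}q.\tag{2.2}$$

By (A1), Fenchel's theorem applies to the robust counterpart and to each scenario of $(UP)$.

**Lemma 2.1.** (cf. [21, Corollary 31.2.1]) *For every instance,*

$$P=\sup_{y\in\mathcal A}-\frac1N\sum_ip_i^*(y_i),\qquad D=\sup_{y\in\mathcal A}-\frac1N\sum_iq_i(y_i).$$

*We have $P<+\infty$, and the first supremum is attained when finite. Moreover, $D$ is the supremum over all scenarios of the optimal value of $(UP)$.*

A **Label Cover** instance is a bipartite multigraph $(V,W,E)$ with maps $\pi_e:[s]\to[s']$ for $e\in E$. All vertices of $V$ have the same positive degree. Labels $\sigma_v\in[s]$ and $\tau_w\in[s']$ satisfy the edge $e=(v,w)$ if $\pi_e(\sigma_v)=\tau_w$. We use Khot's smooth version of this problem.

**Lemma 2.2.** (cf. [14] and the appendix of [10]) *For every $\eta>0$ there is an integer $J$ such that, for every $\delta>0$ and suitable $s,s'$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can be satisfied. This holds for instances with both of the following properties:*

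1. *Every fibre of every $\pi_e$ has at most $J$ elements.*
2. *For $v\in V$ and $\sigma\ne\sigma'$, at most a fraction $\delta$ of the edges $e$ at $v$ have $\pi_e(\sigma)=\pi_e(\sigma')$.*

The next lemma is a scale-free form of the decoding arguments in [8, 13].

**Lemma 2.3.** *For every $\kappa\in(0,1)$ there is an $s$ such that, given a finite set $V$ and a rational linear subspace $Z\subseteq(\mathbb R^s)^V$, it is NP-hard to distinguish the following cases.*

*(Yes) Some $z\in Z$ has every $z_v$ equal to a standard unit vector.*

*(No) Every $z\in Z$ satisfies $\|z_v\|_\infty\le\kappa\|z_v\|$ for all but at most $\kappa|V|$ indices $v$.*

*Proof.* Apply Lemma 2.2 with $\eta=\kappa^3/8$ and $\delta=\kappa^4/(256J^4)$. Let $Z$ consist of those $z$ for which there are vectors $z_w\in\mathbb R^{s'}$, $w\in W$, with

$$z_{w,\tau}=\sum_{\sigma\in\pi_e^{-1}(\tau)}z_{v,\sigma}\qquad\text{for all } e=(v,w),\ \tau\in[s'].$$

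A labelling that satisfies all edges gives the Yes case.

Suppose that some $z\in Z$ has more than $\kappa|V|$ vertices with $\lambda_v:=\|z_v\|_\infty>\kappa\|z_v\|$. Give each $w$ a label $\tau_w$ maximizing $|z_{w,\tau}|$. For each such $v$, put

$$L_v=\{\sigma:|z_{v,\sigma}|\ge\lambda_v/2\},\qquad L_v'=\{\sigma:|z_{v,\sigma}|\ge\lambda_v/(4J)\}.$$

Then $|L_v|\le4/\kappa^2$ and $|L_v'|\le16J^2/\kappa^2$. By property 2, $\pi_e$ is injective on $L_v'$ for at least half of the edges at $v$.

Fix such an edge $e=(v,w)$. Each fibre contains at most one element of $L'_v$, and its remaining elements contribute at most $\lambda_v/4$ in absolute value. It follows that $|z_{w,\tau_w}|\ge3\lambda_v/4$. Hence the fibre over $\tau_w$ meets $L_v$.

Choose $\sigma_v$ uniformly from $L_v$, and label the other vertices of $V$ arbitrarily. The expected fraction of satisfied edges exceeds $\kappa\cdot\frac12\cdot\frac{\kappa^2}4=\eta$. So an instance in which at most a fraction $\eta$ can be satisfied gives the No case. □

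## 3 A Semidefinite Bound and Its Optimality

In this section we define $S$, establish weak duality, and prove (1.2).

A **profile** $\mu$ is a finite list of blocks from $\mathcal B$, with a finitely supported random vector $Y_i$ attached to the $i$th block. Only the individual laws of the $Y_i$ matter. Let $N$ be the length of the list, and let $m_i$ and $\Sigma_i$ be the mean and covariance of $Y_i$. Define

$$\operatorname{val}(\mu)=-\frac1N\sum_i\mathbb E\,q_i(Y_i),\qquad \operatorname{rnd}(\mu)=\sup_{t\ge0}\ -\frac1N\sum_i\mathbb E\,q_i\big(m_i+t\Sigma_i^{1/2}g\big).$$

By (2.1), both lie in $[-\infty,C]$.

A profile is **consistent** with an instance if it has the same list of blocks and there is a Gaussian vector $G$ with values in $\mathcal A$ such that each $G_i$ has mean $m_i$ and covariance $\Sigma_i$. The **semidefinite bound** is

$$S=\sup\{\operatorname{val}(\mu):\ \mu\text{ is consistent with the instance}\}.$$

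Writing $M=\mathbb E(1,G)(1,G)^T$, consistency becomes

$$M\succeq0,\qquad M_{00}=1,\qquad [\,Nc,\ A_1^T,\dots,A_N^T\,]\,M=0,\tag{3.1}$$

$$M^{(i)}=\mathbb E(1,Y_i)(1,Y_i)^T,\qquad i=1,\dots,N.\tag{3.2}$$

Here $M^{(i)}$ is the principal submatrix on the constant coordinate and block $i$. The objective and (3.2) are linear in the laws. Optimizing out the laws therefore leaves a finite dimensional convex program in $M$.

**Theorem 3.1.** *(weak duality) Every instance satisfies $D\le S\le P$, and every consistent profile satisfies $\operatorname{rnd}(\mu)\le D$.*

*Proof.* Constant random vectors give $D\le S$. For a consistent profile, $m=\mathbb EG$ belongs to $\mathcal A$. Jensen's inequality gives $\mathbb Eq_i(Y_i)\ge p_i^*(m_i)$, so $S\le P$ by Lemma 2.1. Finally, $m+t(G-m)\in\mathcal A$ almost surely, so its dual objective value is at most $D$. Take expectations. □

The last step is a rounding procedure. Sample $y=m+t(G-m)$, and choose scenarios $u_i$ that nearly attain $q_i(y_i)$. The next theorem shows that every loss incurred by this procedure is computationally unavoidable in the worst case.

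**Theorem 3.2.** *Let $\mu$ be any profile of regular blocks from $\mathcal B$. If*

$$\operatorname{rnd}(\mu)<\alpha\le\beta<\operatorname{val}(\mu),$$

*then $\mathrm{Gap}_{\mathcal B}(\alpha,\beta)$ is NP-hard. If every $Y_i$ has rational atoms, rational probabilities and mean zero, this holds for instances with $c=0$.*

*Proof.* Fix a real $\alpha'$ with $\operatorname{rnd}(\mu)<\alpha'<\alpha$. Some $\Sigma_i$ is nonzero, since otherwise $\operatorname{rnd}(\mu)=\operatorname{val}(\mu)$.

**[A rational test].** The atoms of $Y_i$ lie in $\operatorname{dom}q_i$. By (A3), there are finitely supported, uniformly bounded random vectors $Y_i^k$, with rational atoms and probabilities, such that

$$m_i^k\to m_i,\qquad \Sigma_i^k\to\Sigma_i,\qquad \mathbb Eq_i(Y_i^k)\to\mathbb Eq_i(Y_i).$$

Let $Y^k_{i,1},Y^k_{i,2},\dots$ be independent copies of $Y_i^k$. For a real vector $z$ of any finite length, put

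$$\Phi_k(z)=-\frac1N\sum_i\mathbb E\,q_i\Big(\sum_\sigma z_\sigma Y^k_{i,\sigma}\Big).$$

We claim that, for all large $k$,

$$\sum_\sigma z_\sigma=1\ \text{ and }\ \|z\|_\infty\le\|z\|/k\quad\Longrightarrow\quad\Phi_k(z)\le\alpha'.\tag{3.3}$$

Otherwise there are counterexamples $z^k$ along a subsequence. We may assume that $t_k=\|z^k\|$ tends to some $t\in[0,\infty]$. Write

$$\sum_\sigma z^k_\sigma Y^k_{i,\sigma}=m_i^k+t_k\zeta_i^k,\qquad \zeta_i^k=\sum_\sigma\frac{z^k_\sigma}{t_k}\,(Y^k_{i,\sigma}-m_i^k).$$

The summands of $\zeta_i^k$ are independent, centred and of norm $O(1/k)$, and their total covariance is $\Sigma_i^k$. By Lindeberg's theorem, $\zeta_i^k$ converges in law to $\Sigma_i^{1/2}g$.

If $t<\infty$, then $m_i^k+t_k\zeta_i^k$ converges in law to $m_i+t\Sigma_i^{1/2}g$. Each $q_i$ is lower semicontinuous and bounded below. The portmanteau theorem gives $\limsup_k\Phi_k(z^k)\le\operatorname{rnd}(\mu)<\alpha'$, a contradiction.

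If $t=\infty$, choose $i$ with $\Sigma_i\ne0$. Then $\liminf_k\mathbb E\|\zeta_i^k\|>0$, and (2.1) gives $\Phi_k(z^k)\to-\infty$. This is again a contradiction, and (3.3) follows.

Fix $k$ so large that (3.3) holds and $-\frac1N\sum_i\mathbb Eq_i(Y_i^k)>\beta$. Write $\Phi=\Phi_k$. For a common integer $K$, each $Y_i^k$ is uniform on a list of rational points $\xi_{i,1},\dots,\xi_{i,K}$, with repetitions allowed. Since $\alpha'<C$, we can choose $0<\kappa<1/k$ with

$$\alpha'+\kappa(C-\alpha')<\alpha.\tag{3.4}$$

All these objects are constants of the reduction.

**[The reduction].** Let $Z\subseteq(\mathbb R^s)^V$ be given by Lemma 2.3, and put

$$Z_1=\Big\{z\in Z:\ \sum_\sigma z_{v,\sigma}=1\text{ for all }v\Big\}.$$

For each $(v,i,h)\in V\times[N]\times[K]^s$, take one copy of block $i$ and define

$$y_{v,i,h}(z)=\sum_{\sigma=1}^s z_{v,\sigma}\,\xi_{i,h_\sigma}.$$

Gaussian elimination gives, in polynomial time, rational equations for the affine set $\{y(z):z\in Z_1\}$. If this set is empty, use the equation $1=0$. Reading off the coefficients gives an instance of $(UP)$, with $|V|NK^s$ blocks, whose dual feasible set is this affine set.

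Averaging over $h$ is the expectation in the definition of $\Phi$. The new instance therefore has

$$D=\sup_{z\in Z_1}\ \frac1{|V|}\sum_{v\in V}\Phi(z_v).$$

In the Yes case, take $z$ consisting of unit vectors. Each $\Phi(z_v)$ equals $-\frac1N\sum_i\mathbb Eq_i(Y_i^k)$, so $D>\beta$.

In the No case, let $z\in Z_1$. By (3.3), $\Phi(z_v)\le\alpha'$ for all but a fraction $\kappa$ of the vertices, and $\Phi(z_v)\le C$ for the others. By (3.4), $D<\alpha$.

**[The centred case].** Take $Y_i^k=Y_i$. The condition $\sum_\sigma z_\sigma=1$ was used only to identify the mean and to exclude $z=0$. The mean is now zero for every $z$, and $\Phi(0)\le\operatorname{rnd}(\mu)$. So we may use $Z$ in place of $Z_1$. The dual feasible set is then a linear subspace, and $c=0$. □

**Theorem 3.3.** *(optimality of the semidefinite bound) Let $\mathcal B$ be a finite family of regular blocks. If some instance over $\mathcal B$ has $D<\alpha\le\beta<S$, then $\mathrm{Gap}_{\mathcal B}(\alpha,\beta)$ is NP-hard.*

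*Proof.* Choose a consistent profile with $\operatorname{val}(\mu)>\beta$. Theorem 3.1 gives $\operatorname{rnd}(\mu)\le D<\alpha$, and Theorem 3.2 applies. □

**Remark 3.1.** Let $q$ be any proper function satisfying (A2), (A3) and $q\ge r\|\cdot\|-C$. It arises from the regular block $f_u(x)=\langle u,x\rangle-q(u)$, $u\in\operatorname{dom}q$. Hence Theorem 3.3 also covers the minimization of averages of such nonconvex functions over affine subspaces. In that setting, $-P$ is the convex envelope bound studied in [1, 22].

**Remark 3.2.** Condition (A1) cannot be omitted unless $\mathsf P=\mathsf{NP}$. For $f_u(x)=ux$ with $u\in\mathbb Z$, the function $q$ is the indicator of $\mathbb Z$. Computing $D$ amounts to solving linear equations in integers, which takes polynomial time. Yet $\mathcal A=\{y_1-y_2=\frac12\}$ gives $D=-\infty$ and $S=0$. Indeed, let $Y_1$ take each value $\pm1$ with probability $\frac18$ and be zero otherwise, let $Y_2$ be uniform on $\{-1,0\}$, and take $G=(g/2,\,g/2-1/2)$.

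### The semidefinite bound compared with the robust counterpart

Call a block **restrictive** if its dual domain is not dense in its own affine hull. The constraint $x\le1$ is restrictive, since its dual domain is $[0,\infty)$. So is every block whose dual domain is bounded and has more than one point, as for the hinge and logistic losses.

**Theorem 3.4.** *(optimality of the robust counterpart) Let $\mathcal B$ be a finite family of regular blocks, at least one of which is restrictive. If some instance over $\mathcal B$ has $D<\alpha\le\beta<P$, then $\mathrm{Gap}_{\mathcal B}(\alpha,\beta)$ is NP-hard.*

*Proof.* By Lemma 2.1, there is $y\in\mathcal A$ with

$$-\frac1N\sum_ip_i^*(y_i)>\beta,\qquad -\frac1N\sum_iq_i(y_i)\le D<\alpha.$$

By (2.2), for every $\varepsilon>0$ there are finitely supported $Y_i$ with $\|m_i-y_i\|\le\varepsilon$ and $\mathbb Eq_i(Y_i)\le p_i^*(y_i)+\varepsilon$. For small $\varepsilon$, (A2) gives

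$$-\frac1N\sum_i\mathbb Eq_i(Y_i)>\beta,\qquad -\frac1N\sum_iq_i(m_i)<\alpha.\tag{3.5}$$

Let $q_0$ belong to a restrictive block. Let $Y_0$ be uniform on a finite subset of $\operatorname{dom}q_0$ with the same affine hull. For $t>0$, the support of $m_0+t\Sigma_0^{1/2}g$ is this whole affine hull. Therefore $\mathbb Eq_0(m_0+t\Sigma_0^{1/2}g)=+\infty$.

Form a profile $\mu$ from $k$ copies of $Y_1,\dots,Y_N$ and one copy of $Y_0$. Only $t=0$ contributes to $\operatorname{rnd}(\mu)$. Since $\mathbb Eq_0(Y_0)$ is finite and $q_0(m_0)\ge-C$, (3.5) yields $\operatorname{rnd}(\mu)<\alpha$ and $\operatorname{val}(\mu)>\beta$ for large $k$. Apply Theorem 3.2. □

**Example 3.1.** Example 3.1 of [16] minimizes $-\frac12x_1-x_2$ subject to $u^2|x_1|+\max\{x_2,0\}\le2u$, where $u\in[0,1]$. It has $P=-1$ and $D=-\sqrt2$.

Move the origin to $(0,-1)$, so that (A1) holds, and put $s=|y_1+\frac12|$ and $t=y_2+1$. The dual domain is the half-plane $t\ge0$, on which

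$$q(y)=y_2+\inf_{0<u\le1}\max\{2s/u,\,2ut\}=y_2+2\max\{s,\sqrt{st}\}.$$

The block is regular and restrictive. For programs built from it and every small $\varepsilon>0$, it is therefore NP-hard to distinguish $D>-1-\varepsilon$ from $D<-\sqrt2+\varepsilon$.

## 4 Tractability of the Optimistic Counterpart

This section first gives the convexity condition in (1.1) a computational meaning. It then pairs the hardness theorems with algorithms.

**Theorem 4.1.** *Let $\mathcal B$ be a finite family of regular blocks. If every $q$ is convex, then $D=P$ for all instances. Otherwise $\mathrm{Gap}_{\mathcal B}(\alpha,\beta)$ is NP-hard for some $\alpha<\beta$.*

*Proof.* If $q$ is convex, then $q=p^*$ by (A2) and (2.2). The first assertion follows from Lemma 2.1.

Suppose that some $q$ is not convex. Then there is a point $m$ with

$$\ell:=\inf\{\mathbb Eq(Y):\ Y\text{ finitely supported},\ \mathbb EY=m\}<q(m),$$

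and $\ell$ is finite. Put $\Gamma=\inf_T\mathbb Eq(m+Tg)$, where $T$ ranges over square matrices. We show that $\Gamma>\ell$.

We may assume that $\Gamma$ is finite. The function of $T$ is lower semicontinuous by Fatou's lemma and coercive by (2.1), so it has a minimizer $T$. If $T=0$, then $\Gamma=q(m)>\ell$. If $T\ne0$, symmetry of $g$ gives

$$\Gamma=\mathbb E\,\frac{q(m+Tg)+q(m-Tg)}2\ \ge\ \mathbb E\max\{\ell,\ r\|Tg\|-C\}>\ell,$$

because $\|Tg\|$ is unbounded.

Choose $Y$ with mean $m$ and $\mathbb Eq(Y)<\Gamma$. The profile consisting of $Y$ alone has $\operatorname{rnd}\le-\Gamma<\operatorname{val}$, and Theorem 3.2 applies. □

Call a block **tame** if $q$ has the following properties:

- it is real-valued;
- it is Lipschitz on the ball of radius $\rho$, with a constant bounded by a polynomial in $\rho$;
- it can be evaluated at a rational point to accuracy $\delta$ in time polynomial in the length of the point and in $1/\delta$.

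**Theorem 4.2.** *Let $\mathcal B$ be a finite family of regular blocks, and let $\alpha\le\beta$ be rational.*

1. *Suppose that all blocks are tame. Then $\mathrm{Gap}_{\mathcal B}(\alpha,\beta)$ is NP-hard, or $\mathrm{Gap}_{\mathcal B}(\alpha,\beta+\varepsilon)$ is solvable in polynomial time for every $\varepsilon>0$.*
2. *Suppose that every $p$ is a rational polyhedral function and some block is restrictive. Then $\mathrm{Gap}_{\mathcal B}(\alpha,\beta)$ is NP-hard or solvable in polynomial time.*

*Proof.* (1) By Theorem 3.3, we may assume that $D<\alpha$ always implies $S\le\beta$. The algorithm of Proposition A.1 then solves the second problem.

(2) By Theorem 3.4, we may assume that $D<\alpha$ always implies $P\le\beta$. Since $D\le P$, it suffices to test whether $P>\beta$. The robust counterpart is a linear program of polynomial size. □

Part 2 applies to the scenario-uncertain linear blocks of Section 2 together with the constraint $x\le1$. The constraints within a block may share their uncertain parameters in any way.

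## 5 Thresholds for Data Classification Problems

Here we apply the theory to uncertain data points and to uncertain labels.

Let $\ell:\mathbb R\to\mathbb R$ be convex and not affine. Let $\mathcal U\subseteq\mathbb R^k$ be a rational polytope with more than one point. The loss $\ell(\langle v,x\rangle)$ at an uncertain data point $v=v^{(0)}+\sum_lu_lv^{(l)}$ corresponds to the block

$$f_u(t_0,t)=\ell(t_0+\langle u,t\rangle),\qquad u\in\mathcal U.\tag{5.1}$$

This is the scenario model of [16, Section 6], with the label absorbed into $v$. The first assertion below is essentially the duality result given there. The second is a converse.

**Theorem 5.1.** *Let $\mathcal B$ consist of the block (5.1). If $\ell$ is monotone, then $D=P$ for every instance of $(UP)$. If $\ell$ is not monotone, then $\mathrm{Gap}_{\mathcal B}(\alpha,\beta)$ is NP-hard for some $\alpha<\beta$. In that case it is NP-hard whenever some instance has $D<\alpha\le\beta<P$.*

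*Proof.* We have $q(y_0,y)=\ell^*(y_0)$ if $y\in y_0\mathcal U$, and $q(y_0,y)=+\infty$ otherwise. Compactness of $\mathcal U$ gives (A1) and (A2). The function $\ell^*$ is continuous relative to its domain, which is a nondegenerate interval. Rational approximation of $y_0$ and $u$ gives (A3).

If $\ell$ is monotone, then $\operatorname{dom}\ell^*$ lies on one side of zero, and $q$ is convex.

Otherwise $\operatorname{dom}\ell^*$ contains $\pm s$ for some $s>0$. For distinct $u,u'\in\mathcal U$, the points $(s,su)$ and $(-s,-su')$ lie in $\operatorname{dom}q$. Their midpoint lies outside the closed set $\{(y_0,y):y\in y_0\mathcal U\}$. So $q$ is nonconvex and the block is restrictive. Theorems 4.1 and 3.4 finish the proof. □

Now let $v_1,\dots,v_N\in\mathbb Q^d$ be known points whose labels are uncertain. For $a\ge1$, the worst training loss of the unregularized support vector machine is

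$$L_a=\max_{u\in\{-1,1\}^N}\ \inf_{x,\theta}\ \Big(\frac1N\sum_i\max\{0,\ 1-u_i(\langle v_i,x\rangle-\theta)\}^a\Big)^{1/a}.$$

The values $a=1$ and $a=2$ give the hinge and quadratic losses. For scalar $g$, write $\gamma_b=(\mathbb E|g|^b)^{1/b}$.

**Theorem 5.2.** *Fix a rational $a\ge1$.*

1. *Let $1<a\le2$ and $b=a/(a-1)$. Then $L_a$ can be approximated in polynomial time within every factor greater than $\gamma_b/\gamma_1$. Approximation within any smaller factor than $\gamma_b/\gamma_1$ is NP-hard.*
2. *If $a=1$ or $a>2$, approximation of $L_a$ within any constant factor is NP-hard.*

*Proof.* Use the block $f_u(t)=\max\{0,1-ut\}^a/a$ with $u=\pm1$, and take $c=0$. Then $D=L_a^a/a$. For $a>1$ and $b=a/(a-1)$,

$$q(y)=|y|^b/b-|y|.$$

For $a=1$, $q(y)=-|y|$ on $[-1,1]$ and $q=+\infty$ elsewhere. These blocks are regular, and they are tame for $a>1$.

All hardness profiles below are rational and centred, so Theorem 3.2 gives instances with $c=0$. Their dual feasible points satisfy $\sum_hy_{v,i,h}=0$. Adding the intercept $\theta$ imposes only that all dual coordinates sum to zero, so it does not change $D$.

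**[The case $1<a\le2$].** For $s_1,s_b>0$, put

$$H(s_1,s_b)=\max_{t\ge0}\,\big(ts_1-t^bs_b/b\big)=s_1^a\,s_b^{1-a}/a.$$

Let $Y$ be uniform on $\{-1,1\}$. Its profile has $\operatorname{val}=1/a$ and $\operatorname{rnd}=H(\gamma_1,\gamma_b^b)=(\gamma_1/\gamma_b)^a/a$. Theorem 3.2 gives the stated hardness.

For the algorithm, take a consistent profile with Gaussian vector $G$. Put

$$\sigma_i^2=\mathbb EY_i^2,\qquad s_1=\frac1N\sum_i\sigma_i,\qquad s_b=\frac1N\sum_i\sigma_i^b.$$

If all $\sigma_i$ vanish, then $\operatorname{val}=0\le D$. Otherwise, since $b\ge2$, we have $\operatorname{val}\le s_1-s_b/b\le H(s_1,s_b)$.

The centred Gaussian vector with covariance $\mathbb EGG^T$ lies in the linear space $\mathcal A$, as do its multiples. Hence

$$D\ge H(\gamma_1s_1,\gamma_b^bs_b)=(\gamma_1/\gamma_b)^aH(s_1,s_b).$$

Thus $S\le(\gamma_b/\gamma_1)^aD$.

If $\mathcal A=\{0\}$, then $D=0$. Otherwise, scaling a nonzero point of $\mathcal A$ gives $1/(aN)\le D\le1/a$. Run Proposition A.1 with accuracy $\varepsilon/N$ at all multiples $\beta$ of $\varepsilon/N$ in $[0,1]$. For small $\varepsilon$, the largest accepted $\beta$ lies between $D-2\varepsilon/N$ and $S$. This gives the required approximation.

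**[The case $a=1$].** The same $Y$ has $\operatorname{val}=1$ and $\operatorname{rnd}=0$.

**[The case $a>2$].** Now $1<b<2$. Fix a small $\varepsilon>0$ and an integer $K$. The function

$$\psi(t)=-\mathbb Eq(tg)=\gamma_1t-\gamma_b^bt^b/b,\qquad t\ge0,$$

is at most $1/a$. It is at most $\varepsilon$ outside some interval $[t_0,t_1]\subset(0,\infty)$.

Consider a symmetric variable with absolute value $R$ with probability $\omega$, and absolute value $1$ otherwise. Since $b<2$, we can choose rational $R$ and $\omega$ with $\omega R^b$ arbitrarily small and $\omega R^2$ arbitrarily large. So there are such variables $Y_1,\dots,Y_K$ with $-\mathbb Eq(Y_j)\ge1/a-\varepsilon$, whose standard deviations satisfy $\sigma_{j+1}/\sigma_j>t_1/t_0$.

For each $t$, at most one $t\sigma_j$ lies in $[t_0,t_1]$. Therefore

$$\operatorname{val}\ge\frac1a-\varepsilon,\qquad \operatorname{rnd}\le\varepsilon+\frac1{aK}.$$

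The ratio of these bounds can be made arbitrarily large, and Theorem 3.2 applies. □

For $a=2$ the threshold is $\sqrt{\pi/2}$. This case is a form of the positive semidefinite Grothendieck problem, for which the algorithm is due to Nesterov [17], following [11], and the hardness to [8]. It also shows how much $S$ can gain over $P$. The robust counterpart has $P=1/2$ for all data sets, even when $D=0$, whereas $S\le\frac\pi2D$.

## Appendix: Computing with the Semidefinite Bound

We prove the algorithmic statement used in Theorems 4.2 and 5.2.

**Proposition A.1.** *Let $\mathcal B$ be a finite family of regular tame blocks. Given an instance and rationals $\beta$ and $\varepsilon\in(0,1)$, one can accept whenever $D>\beta+\varepsilon$ and reject whenever $S\le\beta$, in time polynomial in the input length, $|\beta|$ and $1/\varepsilon$.*

*Proof.* Put $\rho=1+\lceil N(C+|\beta|)/r\rceil$. By (2.1), each $y\in\mathcal A$ with dual value above $\beta$ has $\|y\|\le\rho$. Reject if $\mathcal A$ has no point of norm at most $\rho$.

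Let $\eta$ be the reciprocal of a sufficiently large integer, polynomial in $\rho$ and $1/\varepsilon$. Restrict $Y_i$ to the grid of mesh $\eta$ in the ball of radius $\rho+1$, and evaluate $q_i$ there to accuracy $\eta$. The grids have polynomial size because the block dimensions are fixed.

Consider these laws together with matrices $M$ satisfying (3.1) and $\operatorname{tr}M\le\rho^2+2$. Minimize the largest of the entrywise errors in (3.2) and the number $\beta+\varepsilon/2-\operatorname{val}$. This objective is convex and piecewise linear.

Parametrize $\mathcal A$ by its point of least norm and a rational basis of its direction space. The feasible set then becomes a product of simplices and a convex body of moment matrices, with known inner and outer balls of polynomial bit length. The ellipsoid method [12] finds a feasible point within $\eta$ of the optimum in polynomial time.

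If $D>\beta+\varepsilon$, take a point $y$ witnessing this, the matrix $M=(1,y)(1,y)^T$, and the nearest grid points. By tameness, the objective is $O(\rho\eta)$ there. We accept if the computed value is at most a suitable constant times $\rho\eta$.

It remains to show that acceptance implies $S>\beta$. Fix a block with computed law $Y$, of mean $m'$ and covariance $\Sigma'$. Let $m$ and $\Sigma$ be the mean and covariance prescribed by $M$. Both discrepancies have norm at most some $\theta=O(\rho^2\eta)$, with $\theta>0$. Put

$$T=\Sigma^{1/2}(\Sigma+\theta I)^{-1/2},\qquad \Delta=\Sigma-T\Sigma'T=T(\Sigma+\theta I-\Sigma')T.$$

Then $0\preceq T\preceq I$ and $0\preceq\Delta\preceq2\theta I$. Let $e$ be a vector of independent uniform signs, independent of $Y$, and define

$$\widetilde Y=m+T(Y-m')+\Delta^{1/2}e.$$

This vector is finitely supported, has mean $m$ and covariance $\Sigma$, and has norm $O(\rho)$. Moreover,

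$$\mathbb E\|(I-T)(Y-m')\|^2\le\operatorname{tr}\Big[\big((\Sigma+\theta I)^{1/2}-\Sigma^{1/2}\big)^2\Big]=O(\theta),$$

so $\mathbb E\|\widetilde Y-Y\|=O(\sqrt\theta)$.

Making this replacement in every block gives a consistent profile. By tameness and the choice of $\eta$, the total error in its value is less than $\varepsilon/2$. Its value therefore exceeds $\beta$. □
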